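# Interactive Clustering of Linear-Invariant Classes Requires Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lelkes and Reyzin showed that linear functionals over a finite field can be clustered efficiently from split and merge requests. Their algorithm proposes only pure clusters and tolerates arbitrary merge noise, and by linearization it extends to concepts of bounded polynomial degree. We prove a converse. Fix the field and a bound on the number of clusters, and consider any concept class closed under all linear maps of its domain. Such a class can be clustered with polynomially many queries using pure clusters, or under arbitrary noise, if and only if its degree is bounded. Assuming that random linear equations with inverse-polynomial noise are pseudorandom, the same condition characterizes clustering in polynomial time with polynomially many queries in the noiseless model. Both results follow from a structure theorem: every coloring of sufficiently high degree contains a large combinatorial cube on which all vertices but one have the same color.

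**Keywords:** Interactive clustering · Query learning · Linear invariance · Higher-order Fourier analysis

## 1 Introduction

In the interactive clustering model of Balcan and Blum [6], an algorithm repeatedly shows a partition of a data set to a teacher. The teacher points to a cluster that should be split or to two clusters that should be merged. This feedback is easy to give but hard to use: a split request does not say how to split, and the teacher decides which error to report.

Lelkes and Reyzin [20] found a class for which these difficulties disappear. If the clusters are the level sets of a linear functional on $GF(q)^n$, then each merge request is a linear equation, and Gaussian elimination recovers the target. They pointed out that their algorithm never proposes an impure cluster and that it survives arbitrary noise in the merge requests. They also proved cryptographic lower bounds for classes rich enough to compute pseudorandom functions.

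Many classes lie between these extremes. Examples are nonlinear functions of a few linear functionals, parity decision trees, and functions with sparse Fourier spectrum. Like linear functionals, these classes are *linear-invariant*: composing a concept with any linear map of the domain gives another concept. For a fixed field and a fixed bound on the number of clusters, we determine how far the algorithm of [20] can be extended among all such classes.

- Treating monomials as new variables extends the algorithm to concepts of degree $D$, with $O(n^D)$ queries. This is the easy direction. (Section 4)
- Our main technical result is that a coloring of $GF(q)^n$ either has bounded degree or contains a large cube on which exactly one vertex has the odd color. The degree bound is independent of $n$, though not explicit. (Section 5)
- Consequently, a linear-invariant class of unbounded degree cannot be clustered with $\mathrm{poly}(n)$ queries using pure clusters, or under arbitrary noise. This holds unconditionally and for any running time. (Section 6)
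- Under a standard assumption on noisy linear equations, such a class cannot be clustered in polynomial time with $\mathrm{poly}(n)$ queries, even with arbitrary hypotheses and a noiseless teacher. (Section 7)

Under that assumption, then, a linear-invariant class with polynomial description length is efficiently clusterable only if the linearized algorithm of Lelkes and Reyzin already clusters it efficiently.

## 2 The Model

Throughout, $q$ is a fixed power of a prime $p$, and $k\ge2$ is a fixed integer. A *concept* is a map $c:GF(q)^n\to[k]$. A *class* is a sequence $C=(C_n)$, where $C_n$ is a set of concepts on $GF(q)^n$.

The learner receives a sample $S\subseteq GF(q)^n$ of $m$ points. The target clusters are the nonempty level sets on $S$ of an unknown $c\in C_n$. A query is a partition of $S$, and one of its clusters is *pure* if it lies within a target cluster. Unless the query is the target, the teacher returns a valid request of its choice:

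- `split`, naming an impure cluster; or
- `merge`, naming two clusters whose union is pure.

The learner succeeds when it presents the target. A randomized learner must succeed within its query and time bounds with probability at least $2/3$, for every sample, target and teacher. Our hard instances have exactly two target clusters, so the lower bounds hold even if the learner is told their number.

Under *arbitrary noise* [5], the teacher may ask to merge two clusters as soon as some target cluster meets both. An algorithm that works against such teachers is *noise-tolerant*. An algorithm is *pure* if it only ever presents pure clusters. Pure algorithms are noise-tolerant, because the two kinds of merge request coincide on pure clusters.

**Definition 1.** *A class $C$ is **linear-invariant** if $c\circ A\in C_n$ for every $c\in C_n$ and every linear map $A:GF(q)^n\to GF(q)^n$, singular or not.*

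This is the notion of Kaufman and Sudan [19]. We do not assume that $C_n$ is a vector space, and we assume no relation between different values of $n$.

**Definition 2.** *The **degree** of a concept is the least $D$ such that the indicator of each of its level sets is a polynomial over $GF(q)$ of total degree at most $D$. We write $\deg C_n$ for the largest degree in $C_n$. A class has **bounded degree** if $\sup_n\deg C_n<\infty$.*

In [20], an algorithm is *efficient* if its time is polynomial in $k,m,\log|C_n|$ and its number of queries is polynomial in $k,\log m,\log|C_n|$. Suppose a linear-invariant $C_n$ contains a nonconstant concept $c$, and pick $x$ with $c(x)\ne c(0)$. The concepts $z\mapsto c((w\cdot z)x)$ for $w\in\{0,1\}^n$ are distinct, so $\log_2|C_n|\ge n$. Also $\log m=O(n)$. Thus, when $\log|C_n|=\mathrm{poly}(n)$, efficiency means $\mathrm{poly}(m,n)$ time and $\mathrm{poly}(n)$ queries.

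## 3 Previous Work

Balcan and Blum [6] showed that $O(k^3\log|C_n|)$ noiseless queries suffice for any class if running time is ignored. Awasthi and Zadeh [5] reduced this to $O(k\log|C_n|)$, introduced noisy merges, and exhibited a class that cannot be clustered under arbitrary noise. Later work studies local edits on stable data [4] and feedback that is wrong at random [12]. Our starting point is the algorithm of Lelkes and Reyzin [20]. Their Remark 1 gives a sufficient condition for clustering with pure hypotheses, and their lower bounds concern threshold circuits, formulas and automata. We know of no earlier classification of linear-invariant classes in this model.

The closest work to our structure theorem is by Bhattacharyya and Gopi [9]. They use Gowers norms to bound the *number* of codewords in a nonlinear affine-invariant locally correctable code. Our Lemma 2 uses a local correction rule in a similar way, but we go on to show that each function is *exactly* of bounded degree.

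We rely on the inverse theorem of Tao and Ziegler [21] and on the polynomial regularity lemma of Bhattacharyya, Fischer, Hatami, Hatami and Lovett [8]. Lemma 3 is a variant of the equidistribution theorem of [8] in which one vertex is held fixed. The passage from approximate to exact structure follows the pattern of Green and Tao [14] and Kaufman and Lovett [18], who start from a function already known to be a polynomial.

There are also analogues in topological dynamics. Host, Kra and Maass [16] characterize inverse limits of nilsystems by unique completion of cubes, and Bergelson and Leibman [7] relate nilsystems to recurrence along finite sums. Finally, restrictions to conjunctions are a familiar obstacle to sparsifying constraint satisfaction problems, for which low-degree polynomials give upper bounds [10,11].

## 4 Clustering Classes of Bounded Degree

We first record the upper bound. It is Algorithm 1 of [20] combined with the standard linearization technique (see, e.g., [3]). Let $\varphi(z)$ be the vector of all $\binom{n+D}{D}$ monomials of degree at most $D$, evaluated at $z$.

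**Algorithm 1.** Cluster-Low-Degree

```
let W = {0}.
repeat
  present the partition in which z, z' are together iff φ(z) − φ(z') ∈ W.
  on a merge request, pick points z, z' from the two clusters
    and replace W by the span of W and φ(z) − φ(z').
until the teacher accepts
```

**Theorem 1.** *For fixed $D$, Algorithm 1 clusters every concept of degree at most $D$ in $\mathrm{poly}(m,n)$ time with at most $\binom{n+D}{D}$ queries. It is pure, and hence noise-tolerant.*

*Proof.* The vector of level-set indicators of the target is $B\varphi(z)$ for some matrix $B$. So $z$ and $z'$ share a target cluster exactly when $\varphi(z)-\varphi(z')\in\ker B$. By induction, $W\subseteq\ker B$ and all presented clusters are pure. Each request increases $\dim W$. This dimension stays below $\binom{n+D}{D}$, because the constant monomial cancels in every difference. □

No converse can hold without some closure hypothesis. For a fixed, efficiently computable map $\psi:GF(q)^n\to GF(q)^n$, the concepts $w\cdot\psi(z)$ are as easy to cluster as linear functionals, whatever their degree.

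## 5 Corners in Functions of High Degree

We now identify a configuration that high degree forces. Let $G=GF(q)^n$. For vectors $v_1,\dots,v_r\in G$ and $J\subseteq[r]$, write $v_J=\sum_{j\in J}v_j$.

**Definition 3.** *A **corner of order $r$** in $f:G\to[k]$ consists of $x,v_1,\dots,v_r\in G$ such that the values $f(x+v_J)$ for $\emptyset\ne J\subseteq[r]$ are all equal, and differ from $f(x)$.*

A corner of order $r$ forces degree at least $r$, since the indicator of the color $f(x)$ then has a nonzero $r$-fold difference. The main result of this section is the reverse implication.

**Theorem 2.** *For all $q,k,r$ there is $D=D(q,k,r)$ such that, for every $n$, every $f:GF(q)^n\to[k]$ of degree greater than $D$ has a corner of order $r$.*

The idea is as follows. If $f$ has no corner, Ramsey's theorem for finite unions gives a rule that recovers $f(x)$ from the other vertices of any large cube at $x$. This rule forces $f$ to be close to a function $g$ of a few polynomials. Applying the rule to $g$ on a random cube then recovers $f(x)$ at *every* point $x$. Finally, we show that the distribution of the outcome essentially depends only on the values of the polynomials at $x$.

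We first recall the tools. Regard $G$ as a vector space over $GF(p)$. Put $\Delta_hP(x)=P(x+h)-P(x)$ and $e(t)=\exp(2\pi it)$. A map $P:G\to\mathbb R/\mathbb Z$ is a *nonclassical polynomial* of degree at most $s$ if all its $(s+1)$-fold differences vanish. The Gowers norm of $F:G\to\mathbb C$ is given by

$$\|F\|_{U^s}^{2^s}=\mathbb E_{x,v_1,\dots,v_s}\prod_{J\subseteq[s]}\mathcal C^{|J|}F(x+v_J),$$

where $\mathcal C$ is complex conjugation. If $P$ has degree $s$, its $s$-fold differences are constant functions, and

$$\|e(P)\|_{U^s}^{2^s}=\mathbb E_{h_1,\dots,h_s}\,e(\Delta_{h_1}\cdots\Delta_{h_s}P).\tag{1}$$

A *factor* of size $L$ is a tuple $\mathbf P=(P_1,\dots,P_L)$ of nonclassical polynomials vanishing at $0$. Its degree is the largest degree of a $P_i$, and its *atoms* are its level sets. We use the following known facts. None of the constants depends on $n$.

**(F1)** *Finite unions theorem* [13, Sect. 3.4]. For all $k,r$ there is $R\ge2$ such that every $k$-coloring of the nonempty subsets of $[R]$ admits disjoint nonempty sets $B_1,\dots,B_r$ whose nonempty unions all have the same color.

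**(F2)** *Gowers–Cauchy–Schwarz inequality* (see [15]). For functions $F_J:G\to[-1,1]$,
$$\Big|\mathbb E_{x,v}\prod_{J\subseteq[R]}F_J(x+v_J)\Big|\le\|F_\emptyset\|_{U^R}.$$

**(F3)** *Inverse theorem* [21]. For all $p,R$ and $\theta>0$ there is $\kappa>0$ with the following property. If $F:G\to[-1,1]$ and $\|F\|_{U^R}>\theta$, then $|\mathbb E\,F\,e(-P)|\ge\kappa$ for some nonclassical polynomial $P$ of degree less than $R$.

**(F4)** *Explicit form* [21]. If $P$ has degree less than $R$ and $P(0)=0$, then $P(x)=M(x)/p^R \bmod 1$. Here $M$ is a polynomial of degree less than $R$, with nonnegative integer coefficients, in the $GF(p)$-coordinates of $x$ read as integers in $\{0,\dots,p-1\}$.

**(F5)** *Regularization* ([8, Sect. 2], combining the polynomial regularity lemma with the theorem of [21] that high rank implies small Gowers norm; see also [15]). For all $p,R,L_0$ and every nonincreasing $\eta:\mathbb N\to(0,1)$ there is $L_1$ with the following property. Every factor of degree less than $R$ and size at most $L_0$ is refined, as a partition, by a factor of degree less than $R$ and size $L\le L_1$ that is *$\eta(L)$-uniform*. This means that $\|e(Q)\|_{U^s}\le\eta(L)$ whenever $Q$ is an integer combination of its polynomials and has degree exactly $s\ge1$.

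For the rest of the proof, fix $f:G\to[k]$ with no corner of order $r$, and take $R$ from (F1). A *pattern* is a $k$-coloring of the nonempty subsets of $[R]$. For $v\in G^R$, let $f[x;v]$ be the pattern $J\mapsto f(x+v_J)$.

**Lemma 1.** *There is a map $\Phi$ from patterns to $[k]$ such that $f(x)=\Phi(f[x;v])$ for all $x\in G$ and $v\in G^R$.*

*Proof.* For each pattern, fix sets $B_1,\dots,B_r$ as in (F1), and let $\Phi$ return the common color of their unions. If $f(x)\ne\Phi(f[x;v])$, then $x,v_{B_1},\dots,v_{B_r}$ is a corner of order $r$. □

**Lemma 2.** *There is a factor of degree less than $R$ and size at most $L_0(p,k,R)$, and a function $g:G\to[k]$ constant on its atoms, such that $\Pr_x[f(x)\ne g(x)]\le2^{-R}/10$.*

*Proof.* Let $\theta=2^{-R}k^{-2^R}/10$, and take $\kappa$ from (F3). Let $f_\sigma$ be the real-valued indicator of the color $\sigma$. Given a factor, let $g_\sigma$ be obtained by averaging $f_\sigma$ over each atom.

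We run the usual energy increment argument, starting from the empty factor. If $\|f_\sigma-g_\sigma\|_{U^R}>\theta$ for some $\sigma$, add the polynomial $P$ given by (F3), shifted so that $P(0)=0$. The new average $g'_\sigma$ satisfies

$$\kappa\le|\mathbb E(f_\sigma-g_\sigma)e(-P)|=|\mathbb E(g'_\sigma-g_\sigma)e(-P)|\le\|g'_\sigma-g_\sigma\|_2 .$$

By Pythagoras, $\sum_\sigma\|g_\sigma\|_2^2$ grows by at least $\kappa^2$. This sum never exceeds $1$. So after at most $\kappa^{-2}$ steps we have $\|f_\sigma-g_\sigma\|_{U^R}\le\theta$ for all $\sigma$.

Let $g$ take the most frequent color of $f$ on each atom. Since $\sum_\sigma g_\sigma=1$,

$$\Pr[f\ne g]=1-\mathbb E\max_\sigma g_\sigma\le1-\sum_\sigma\mathbb E\,g_\sigma^2=\sum_\sigma\mathbb E\,(f_\sigma-g_\sigma)f_\sigma .$$

By Lemma 1, for every $x$ and $v$,

$$f_\sigma(x)=\sum_{\pi:\,\Phi(\pi)=\sigma}\ \prod_{J\ne\emptyset}f_{\pi(J)}(x+v_J).$$

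Substitute this for the last factor $f_\sigma$ and average over $v$. We obtain one term for each pattern $\pi$, and by (F2) each term is at most $\theta$. Hence $\Pr[f\ne g]\le k^{2^R}\theta$. □

Next we compare random cubes based at two points of the same atom. It is essential that the estimate holds for all base points, rather than for most of them.

**Lemma 3.** *Let $\mathbf P$ be an $\eta$-uniform factor of size $L$ and degree less than $R$. Let $\mu_x$ be the distribution of $(\mathbf P(x+v_J))_{J\ne\emptyset}$ for uniform $v\in G^R$. If $\mathbf P(x)=\mathbf P(x')$, then $\mu_x$ and $\mu_{x'}$ have total variation distance at most $p^{RL2^R}\eta$.*

*Proof.* By (F4), $\mathbf P$ takes values in the group $K=(p^{-R}\mathbb Z/\mathbb Z)^L$. Let $\Delta_J$ be the composition of the operators $\Delta_{v_j}$ for $j\in J$. Then

$$\mathbf P(x+v_J)=\mathbf P(x)+\sum_{\emptyset\ne I\subseteq J}\Delta_I\mathbf P(x).$$

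It therefore suffices to compare the distributions of $(\Delta_J\mathbf P(x))_{J\ne\emptyset}$ and $(\Delta_J\mathbf P(x'))_{J\ne\emptyset}$ on $K^{2^R-1}$. A Fourier coefficient of the first distribution has the form $\mathbb E_v\,e(W_x(v))$, where

$$W_x(v)=\sum_{J\ne\emptyset}\Delta_JQ_J(x).$$

The $Q_J$ are integer combinations of $P_1,\dots,P_L$ that depend only on the character.

Discard the terms with $\deg Q_J<|J|$, which vanish identically. If none remain, the coefficient equals $1$ for every $x$. Otherwise let $s$ be the largest degree of a remaining $Q_J$, attained at $J_0$, so that $s\ge|J_0|\ge1$. We claim that the coefficient then has modulus at most $\eta$ for every $x$.

Choose a surjection $\iota:[s]\to J_0$. Write
$$v_j=w_j+\sum_{i:\,\iota(i)=j}u_i,$$
where $w\in G^R$ and $u\in G^s$ are independent and uniform. Then $v$ is uniform. For fixed $w$, applying Cauchy–Schwarz once in each $u_i$ gives

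$$|\mathbb E_u\,e(W_x(v))|^{2^s}\le\mathbb E_{u,h}\,e(\partial_1\cdots\partial_sW_x(v)),\tag{2}$$

where $\partial_i$ is the difference operator that adds $h_i$ to $v_{\iota(i)}$. Consider the effect of $\partial_1\cdots\partial_s$ on a remaining term

$$\Delta_JQ_J(x)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}Q_J(x+v_I).$$

- If $J\not\supseteq J_0$, the term does not involve one of the differenced variables, so the result is zero.
- If $J\supsetneq J_0$, the term has degree at most $s$ as a function of $v\in G^R$. Its $s$-fold difference is therefore independent of $v$, and we may evaluate it at $v=0$. Every point used in that evaluation has $v_j=0$ for $j\in J\setminus J_0$, and at such points $\Delta_J$ is the zero operator. The result is again zero.
- If $J=J_0$, only the summand $I=J_0$ involves all the differenced variables. The result is the constant $\Delta_{h_1}\cdots\Delta_{h_s}Q_{J_0}$.

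By (1), the right side of (2) equals $\|e(Q_{J_0})\|_{U^s}^{2^s}\le\eta^{2^s}$. Averaging over $w$ proves the claim.

Corresponding Fourier coefficients for $x$ and $x'$ thus differ by at most $2\eta$. By Fourier inversion, so do the probabilities of each element of $K^{2^R-1}$. The total variation distance is at most $|K|^{2^R-1}\eta$. □

*Proof of Theorem 2.* Take $g$ from Lemma 2, and refine its factor by (F5) with $\eta(L)=p^{-RL2^R}/10$. We get a factor $\mathbf P$ whose size $L$ is bounded in terms of $p,k,r$, and $g$ is constant on its atoms.

Fix any $x$. For uniform $v$, each point $x+v_J$ with $J\ne\emptyset$ is uniform in $G$. By Lemma 2 and a union bound, $g[x;v]=f[x;v]$ with probability at least $0.9$. Lemma 1 now gives

$$\Pr_v[\Phi(g[x;v])=f(x)]\ge0.9\qquad\text{for every }x.\tag{3}$$

The pattern $g[x;v]$ is a function of $(\mathbf P(x+v_J))_{J\ne\emptyset}$. Suppose that $\mathbf P(x)=\mathbf P(x')$. By (3) and Lemma 3, $\Phi(g[x';v])$ equals $f(x)$ with probability at least $0.8$. By (3) it also equals $f(x')$ with probability at least $0.9$. Hence $f(x)=f(x')$, and every level set of $f$ is a union of atoms.

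It remains to bound the degree over $GF(q)$ of the indicator of an atom. Write $P_i=M_i/p^R$ as in (F4). An integer $t\in\{0,\dots,p-1\}$ is the sum of the indicators of $t\ge1,\dots,t\ge p-1$. Expanding the monomials of $M_i$ in this way gives $M_i=\xi_1+\xi_2+\cdots$, where each $\xi_l$ is $\{0,1\}$-valued and depends on fewer than $R$ coordinates. Each $\xi_l$ thus has degree at most $Rq$ over $GF(q)$.

By Lucas' theorem, digit $j$ of $M_i$ in base $p$ is $\binom{M_i}{p^j}\bmod p$. This is the elementary symmetric polynomial of degree $p^j$ in the $\xi_l$. For $0\le j<R$ it has degree at most $p^{R-1}Rq$ over $GF(q)$.

An atom is specified by $LR$ such digits. The condition that a digit has a given value is a polynomial of degree $p-1$ in that digit. So the indicator of an atom has degree at most $LR^2p^Rq$, and the same bound holds for sums of these indicators. □

*Remark 1.* The function $D(2,2,r)$ must grow exponentially in $r$. Over $GF(2)$, the directions of a corner are linearly independent. A random Boolean function on $GF(2)^n$ therefore has a corner of order $r$ with probability at most $2^{n(r+1)+1-2^r}$. It has degree $n$ with probability $1/2$. Whenever $n(r+1)+2<2^r$, some function of degree $n$ has no corner of order $r$.

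*Remark 2.* Theorem 2 also applies to nonlinear codes. Suppose a set of functions $GF(2)^n\to[k]$ is closed under composition with all affine maps of $GF(2)^n$ and has relative distance at least $\beta$. A corner of order $r$ in a codeword $f$ gives the codeword $z\mapsto f(x+\sum_{j\le r}z_jv_j)$, which is at distance $2^{-r}$ from a constant codeword. So all codewords have degree bounded in terms of $k$ and $\beta$ alone.

## 6 Lower Bounds for Pure and Noise-Tolerant Clustering

A corner allows a linear-invariant class to express conjunctions on suitable samples.

**Lemma 4.** *Let $C_n$ be linear-invariant and contain a concept with a corner of order $r$. Let $S$ be a sample whose points all have first coordinate $1$. Let $\ell_1,\dots,\ell_r$ be linear functionals that take values in $\{0,1\}$ on $S$. Then some concept in $C_n$ partitions $S$ into the common zeros of the $\ell_j$ and the remaining points.*

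*Proof.* Let $x,v_1,\dots,v_r$ be the corner. Compose the concept with the linear map $z\mapsto z_1x+\sum_j\ell_j(z)v_j$. □

We combine this with a version of Angluin's adversary for singletons [2].

**Theorem 3.** *Let $n\ge r+2$, and let $C_n$ be linear-invariant with $\deg C_n>D(q,k,r)$. Every noise-tolerant algorithm for $C_n$, and in particular every pure algorithm, needs at least $\frac13\binom{n-1}{r}$ queries. This holds for randomized algorithms with unlimited running time.*

*Proof.* Let $S$ consist of the points $(1,y)$, where $y\in\{0,1\}^{n-1}$ has exactly $r$ ones. Then $m=\binom{n-1}{r}$. For $z^*\in S$, consider the $r$ functionals $z_1-z_i$, where $i>1$ and $z_i^*=1$. They are $\{0,1\}$-valued on $S$, and their only common zero in $S$ is $z^*$. By Theorem 2 and Lemma 4, the partition of $S$ into $\{z^*\}$ and its complement is a possible target.

Define a default answer that depends only on the query. If the query has one cluster, split it. Otherwise merge its first two clusters. The split is always valid. Under arbitrary noise, the merge is valid unless one of the two clusters is $\{z^*\}$. The teacher gives the default answer whenever it is valid.

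Fix the learner's coins and feed it default answers for $Q$ queries. At most $2Q$ choices of $z^*$ make one of these answers invalid. For every other choice, this is the actual run, and none of its queries is the target. The success probability for uniform $z^*$ is therefore at most $2Q/m$, so $Q\ge m/3$. □

**Corollary 1.** *For a linear-invariant class $C$, with $q$ and $k$ fixed, the following are equivalent.*

1. *$C$ has bounded degree.*
2. *$C$ has a pure algorithm with $\mathrm{poly}(n)$ queries and $\mathrm{poly}(m,n)$ time.*
3. *$C$ has a noise-tolerant algorithm with $\mathrm{poly}(n)$ queries and unrestricted time.*

*Proof.* Theorem 1 shows that (1) implies (2), and (2) clearly implies (3). Suppose the degree is unbounded. Then for each $r$, Theorem 3 applies to infinitely many $n$, which excludes $O(n^{r-1})$ queries. □

In particular, if $\log|C_n|=\mathrm{poly}(n)$, a linear-invariant class can satisfy the gap condition of [20, Remark 1] with an inverse-polynomial gap only if it has bounded degree.

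*Remark 3.* Over the reals, every nonconstant $f:\mathbb R^n\to[k]$ has corners of all orders. Indeed, Lemma 1 holds in any abelian group. If $f$ has no corner of order $r$, apply the lemma with all directions equal to $v$, and then to $-v$. Any $R$ consecutive terms of the sequence $(f(x+iv))_{i\in\mathbb Z}$ then determine both neighboring terms. The sequence is therefore periodic, with period dividing $(k^R)!$. Taking $v=(y-x)/(k^R)!$ gives $f(y)=f(x)$.

So the bound of Theorem 3 holds, for every $r\le n-2$, for any real linear-invariant class containing a nonconstant concept. The pure hyperplane algorithm of [20] is outside this setting, since its sample is promised to lie on the hyperplanes.

## 7 Cryptographic Lower Bounds for Linear-Invariant Classes

Without noise, $O(k\log|C_n|)$ queries always suffice [5], so a lower bound for classes of polynomial description length must be computational. It cannot in general come from hardness of prediction. For example, indicators of subspaces form a linear-invariant class of unbounded degree, and they can be learned with at most $n$ mistakes by keeping the span of the positive examples.

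We use the learning parity with noise assumption over $GF(q)$, with inverse-polynomial noise; see [1,17] for assumptions of this form. Any positive noise exponent will do.

**Assumption 1.** *There is $\delta\in(0,1)$ such that the following holds for every polynomially bounded $m=m(N)$. Let $s,a_1,\dots,a_m\in GF(q)^N$ be independent and uniform. Independently, let each $\nu_i$ be a uniform nonzero field element with probability $\rho=N^{-\delta}$, and zero otherwise. Then polynomial-size circuits have negligible advantage in distinguishing $(a_i,\ s\cdot a_i+\nu_i)_{i\le m}$ from uniform.*

A standard hybrid argument extends this to any constant number $r$ of independent secrets. That is, the pairs $(a_i,y_i)$ with $y_i=Ha_i+\nu_i\in GF(q)^r$ are pseudorandom, where $H$ is a uniform $r\times N$ matrix and the coordinates of the $\nu_i$ are independent noise variables.

The proof below builds a teacher that sees only a noisy hint about each point. It answers a query only when many simultaneous errors would be needed to make its answer wrong. With random hints it can keep answering for a long time. With real hints, a successful learner must eventually leave it without an answer.

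**Theorem 4.** *Under Assumption 1, for every integer $\alpha\ge1$ there is $D=D(q,k,\delta,\alpha)$ with the following property. If $C$ is linear-invariant and $\deg C_n>D$ for infinitely many $n$, then no $\mathrm{poly}(m,n)$-time algorithm clusters $C$ with $O(n^\alpha)$ queries in the noiseless model.*

*Proof.* Fix an integer $r>(\alpha+1)(q-1)/\delta$, and let $D=D(q,k,r)$. Suppose a learner with $Q=O(n^\alpha)$ queries exists. Consider any large $n$ with $\deg C_n>D$. Let $N$ be the largest integer with $\binom{N+r+q-1}{q-1}\le n$, so that $n=\Theta(N^{q-1})$. Put

$$T=n^{\alpha+1},\qquad m=(r+1)(2rT+1).$$

By the choice of $r$, we have $T\rho^r=o(1)$. We construct a distinguisher whose input is $(a_i,y_i)_{i\le m}$.

*The sample.* Draw independent uniform $b_i\in GF(q)^r$. Let $z^{(i)}\in GF(q)^n$ list all monomials of degree at most $q-1$ in $(a_i,b_i)$, starting with the constant $1$ and padded with zeros. These points form the sample. They are distinct with probability $1-o(1)$; if they are not, output $0$.

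Give point $i$ the private hint $h_i=b_i-y_i$. Call the point *null* if $h_i=0$, and *full* if no coordinate of $h_i$ is zero.

*The teacher.* Initially all points are unopened. To answer a query, repeat the following trial until it yields a request. Clusters and points are chosen by a fixed rule that does not look at unopened hints.

1. If some cluster has at least $r+1$ unopened points, open $r+1$ of them. If the first is full and the other $r$ are null, ask to split this cluster.
2. If there is no such cluster, take two clusters that have no opened points, and open all their points. If all of them are full, ask to merge the two clusters.

We allow $T$ trials in the whole run, and each opens at most $2r$ points. In case 2, suppose $u\le2rT$ points are open. The clusters containing them cover at most $(r+1)u$ points. At least $r+1$ points remain, in clusters of size at most $r$, so the two required clusters exist.

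The distinguisher outputs $1$ if the trials run out while it is trying to answer one of the first $Q$ queries. It outputs $0$ if, before that, $Q$ queries have been answered, or the learner stops, exceeds its time bound, or presents something other than a partition. It runs in $\mathrm{poly}(N)$ time.

*Uniform input.* Here the hints are uniform, and independent of one another and of the sample. Conditioned on the past, each trial yields a request with probability at least $\gamma=q^{-2r^2}$. Output $1$ requires fewer than $Q=o(T)$ successes in $T$ trials. This has probability $o(1)$.

*Noisy linear input.* Let $E=\{z^{(i)}:b_i=Ha_i\}$. For each $j\in[r]$, the quantity $((b_i-Ha_i)_j)^{q-1}$ is a linear functional of $z^{(i)}$ with values in $\{0,1\}$. By Theorem 2 and Lemma 4, some concept in $C_n$ partitions the sample into $E$ and its complement. Both parts are nonempty with probability $1-o(1)$. We take this partition as the target, and note that

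$$h_i=(b_i-Ha_i)-\nu_i .$$

Call a trial *faulty* if it opens a point whose noise vector has no zero coordinate, or if it opens at least $r$ points with nonzero noise vectors. In a trial that is not faulty, every full point is outside $E$, and among any $r$ null points at least one is in $E$. Any request from such a trial is therefore valid.

The sample is independent of the noise, and the points to be opened are chosen without looking at their hints. So, conditioned on the past, their noise vectors have the original product distribution. A trial is thus faulty with probability at most

$$2r\rho^r+\binom{2r}{r}(r\rho)^r=O(\rho^r).$$

With probability $1-O(T\rho^r)=1-o(1)$, no trial is faulty.

Now consider the legitimate teacher that follows the simulation until a trial is faulty or the trials run out, and from then on answers in any valid way. Against this teacher, the learner presents the target within $Q$ queries with probability at least $2/3-o(1)$. No request is valid for the target. So if the learner succeeds and no trial is faulty, the trials run out at or before that query. The distinguisher therefore outputs $1$ with probability at least $2/3-o(1)$.

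Hard-wiring $n$ gives polynomial-size circuits with constant advantage for infinitely many $N$. This contradicts Assumption 1. □

**Corollary 2.** *Fix $q$ and $k$, and suppose Assumption 1 holds. A linear-invariant class with $\log|C_n|=\mathrm{poly}(n)$ is efficiently clusterable if and only if it has bounded degree. In that case it is efficiently clusterable by a deterministic, pure and noise-tolerant algorithm.*

*Proof.* An efficient algorithm makes $O(n^\alpha)$ queries for some $\alpha$. By Theorem 4, $\deg C_n$ then exceeds a fixed constant for only finitely many $n$, so the degree is bounded. The other assertions follow from Theorem 1. □

## 8 Conclusion

For linear-invariant classes over a fixed finite field, with a bounded number of clusters, linearization is the limit of the algorithm of Lelkes and Reyzin. This is unconditional for pure and noise-tolerant algorithms, and it holds for all polynomial-time algorithms under Assumption 1. Three questions remain open.

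1. How fast does $D(q,k,r)$ grow? Remark 1 gives an exponential lower bound, while our proof gives no explicit upper bound.
2. Our results bound the degree and the optimal exponent of $n$ in terms of each other. For $q=k=2$, does the exponent for pure algorithms always equal the degree?
3. Is there a similar classification for Boolean classes closed only under renaming, identifying, negating and fixing variables? Polynomials over different moduli would have to appear in it.

## References

1. Alekhnovich, M.: More on average case vs approximation complexity. In: FOCS (2003)
2. Angluin, D.: Queries and concept learning. Machine Learning **2**(4), 319–342 (1988)
3. Arora, S., Ge, R.: New algorithms for learning in presence of errors. In: ICALP (2011)
4. Awasthi, P., Balcan, M.-F., Voevodski, K.: Local algorithms for interactive clustering. Journal of Machine Learning Research **18**, 1–35 (2017)
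5. Awasthi, P., Zadeh, R.B.: Supervised clustering. In: NIPS, pp. 91–99 (2010)
6. Balcan, M.-F., Blum, A.: Clustering with interactive feedback. In: ALT, pp. 316–328 (2008)
7. Bergelson, V., Leibman, A.: $\mathrm{IP}_r^*$-recurrence and nilsystems. Advances in Mathematics **339** (2018). arXiv:1604.02489
8. Bhattacharyya, A., Fischer, E., Hatami, H., Hatami, P., Lovett, S.: Every locally characterized affine-invariant property is testable. In: STOC (2013). Full version: arXiv:1212.3849
9. Bhattacharyya, A., Gopi, S.: Lower bounds for constant query affine-invariant LCCs and LTCs. In: CCC (2016). arXiv:1511.07558
10. Brakensiek, J., Guruswami, V.: Redundancy is all you need. In: STOC (2025)
11. Chen, H., Jansen, B.M.P., Pieterse, A.: Best-case and worst-case sparsifiability of Boolean CSPs. Algorithmica **82** (2020)
12. Emamjomeh-Zadeh, E., Kempe, D.: A general framework for robust interactive learning. In: NIPS (2017). arXiv:1710.05422
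13. Graham, R.L., Rothschild, B.L., Spencer, J.H.: Ramsey Theory, 2nd edn. Wiley (1990)
14. Green, B., Tao, T.: The distribution of polynomials over finite fields, with applications to the Gowers norms. Contributions to Discrete Mathematics **4**(2) (2009)
15. Hatami, H., Hatami, P., Lovett, S.: Higher-order Fourier analysis and applications. Foundations and Trends in Theoretical Computer Science **13**(4) (2019)
16. Host, B., Kra, B., Maass, A.: Nilsequences and a structure theorem for topological dynamical systems. Advances in Mathematics **224**, 103–129 (2010)
17. Ishai, Y., Prabhakaran, M., Sahai, A.: Secure arithmetic computation with no honest majority. In: TCC (2009)
18. Kaufman, T., Lovett, S.: Worst case to average case reductions for polynomials. In: FOCS (2008)
19. Kaufman, T., Sudan, M.: Algebraic property testing: the role of invariance. In: STOC (2008)
20. Lelkes, Á.D., Reyzin, L.: Interactive clustering of linear classes and cryptographic lower bounds. In: ALT, LNAI 9355, pp. 165–176 (2015)
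21. Tao, T., Ziegler, T.: The inverse conjecture for the Gowers norm over finite fields in low characteristic. Annals of Combinatorics **16**, 121–188 (2012)
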